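# THE MINIMAX EXCESS RISK FOR MULTICLASS CLASSIFICATION OF DIFFUSION PATHS OVER AN ARBITRARY BALL OF DRIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of diffusion paths into $K$ classes that differ by their drifts, from $N$ labelled paths recorded with time step $\Delta$. Let the drifts range over the ball of an arbitrary norm or quasi-norm, made of Lipschitz functions with a common compact support. For equiprobable classes and fine sampling, we show that the minimax excess risk has the order of $1/K$ times a localized $K$-point Gaussian width of the ball. The constants are uniform in $N$, $K$ and the ball. For general Lipschitz drifts on the real line, we remove every factor $K$ from the entropy bound of Denis, Dion and Martinez. For Hölder drifts of order $\beta\in[1,2]$ we obtain the minimax rate jointly in $N$, $K$ and $\Delta$.

Keywords: Multiclass classification, diffusion paths, minimax risk, Gaussian width, local time.

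AMS Subject Classification: 62M05, 62H30, 62C20

## 1. Introduction

A classifier $g$ predicts a label $Y\in\{1,\dots,K\}$ from a feature $X$. Its risk is $R(g)=\mathbb P(g(X)\ne Y)$, and its *excess risk* is $R(g)-R(g^*)$, where $g^*$ is the Bayes rule. Here $X$ is a scalar diffusion on $[0,T]$ whose drift depends on $Y$. The classifier is learned from $N$ labelled paths, and all paths are recorded with step $\Delta$.

Suppose that the $K$ drifts belong to a set $\mathcal H$ of Lipschitz functions with an $\varepsilon$-net $\mathcal H_\varepsilon$. Denis, Dion & Martinez (2020, Theorem 3.3) bound the expected excess risk of an empirical risk minimizer by
$$C\Big(\sqrt{K\log|\mathcal H_\varepsilon|/N}+K(\varepsilon+\sqrt\Delta)\Big).\tag{1.1}$$
This is of order $KN^{-1/(2+u)}$ when $\log|\mathcal H_\varepsilon|\le C\varepsilon^{-u}$ and $\Delta$ is small. Our aim is to identify the function of $\mathcal H$, $N$ and $K$ that should replace (1.1).

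### 1.1. Motivation and state of the art.

The bound (1.1) extends the binary result of Cadre (2013). Later work mostly concerns Hölder drifts and fixed $K$. Denis *et al.* (2024) study plug-in rules. For bounded drifts and unit diffusion coefficient they reach $N^{-\beta/(2\beta+1)}$ up to a subpolynomial factor. For two classes, Ella-Mintsa (2025) proves a lower bound of this order, and matches it for compactly supported drifts and unit diffusion coefficient. Zhao, Fan & Liu (2026) treat multivariate paths, through a comparison inequality with a factor $K^2$ and a term $\sqrt\Delta$.

Faster rates under margin or separation conditions are given by Denis & Ella-Mintsa (2025), Ella-Mintsa (2026) and Meng & Reiß (2026), following Gadat *et al.* (2020). We impose no such condition. Abramovich & Pensky (2019) allow many classes for well-separated Gaussian vectors.

In estimation, minimax rates over general sets are described by local entropy (Le Cam, 1973; Birgé, 1983; Neykov, 2023). Yang (1999) relates binary classification rates to estimation rates for rich classes. We know of no such description for diffusion paths.

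### 1.2. Main contribution.

The main result is Theorem 4.3. For every ball $\mathcal H$ of compactly supported Lipschitz drifts, equiprobable classes and small $\Delta$, the minimax excess risk has the exact order
$$\frac1K\,\sup\Big\{\mathbb E\max_{i\le K}|G(b_i)|\ :\ b_i\in\mathcal H,\ \|b_i\|_{L^2}\le\delta\Big\}.$$
Here $G$ is Gaussian white noise, and $\delta$ solves Le Cam's equation with $\log(eK)$ added to the local entropy. No rate of growth is assumed for the entropy. The formula is explicit for every ellipsoid. For a $d$-dimensional ball and large $N$ it gives $\sqrt{d\log K/(KN)}$, whereas the parametric bound of Denis, Dion & Martinez (2020, Theorem 4.10) is $K\sqrt{d\log N/N}$.

Two further results cover unbounded drifts on the real line. Theorem 3.3 replaces (1.1), for all class probabilities, by a bound that is at most
$$C\big(\sqrt{\log(e|\mathcal H_\varepsilon|)/N}+\varepsilon+\sqrt\Delta\big).$$
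Theorem 4.5 gives the minimax rate in all three parameters for Hölder drifts of order $\beta\in[1,2]$.

Two properties of the model drive the proofs. Under a suitable dominating measure, the likelihoods are uniformly bounded and have sub-Gaussian increments (Proposition 2.3). The expected maxima of the score process are comparable, from both sides, to those of white noise (Proposition 4.2).

### 1.3. Plan of the paper.

Section 2 describes the model. Section 3 defines the procedure and gives the general upper bound. Section 4 contains the minimax results, and Section 5 discusses their limits. All proofs are in Section 6.

## 2. General framework

### 2.1. Model and assumptions.

After a translation, the feature solves
$$dX_t=b^*_Y(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0,\quad t\le T,$$
where $Y$ is independent of the Brownian motion $W$. As in Denis, Dion & Martinez (2020), $\sigma$ and the probabilities $p_i=\mathbb P(Y=i)>0$ are known. Let $K\ge2$ and put
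$$\bar p=\max_ip_i,\qquad m=N\bar p,\qquad \lambda=\log(e/\bar p).$$
For equiprobable classes, $m=N/K$ and $\lambda=\log(eK)$.

**Assumption 2.1** (Ellipticity and regularity). *The function $\sigma$ is $L$-Lipschitz and $0<\sigma_0\le\sigma\le\sigma_1$. The drifts $b_i^*$ belong to a known subset $\mathcal H$ of*
$$\mathcal L=\{b:\ |b(0)|\le L,\ b\text{ is }L\text{-Lipschitz}\}.$$

The next assumption involves an exponent $\alpha\in[1,2]$. It is void for $\alpha=1$.

**Assumption 2.2** (Order $\alpha$). *If $\alpha>1$, every $f\in\mathcal H\cup\{\sigma\}$ is differentiable and*
$$|f'(x)-f'(y)|\le L_1(1+|x|+|y|)^{\gamma}|x-y|^{\alpha-1}.$$

For any function $f$, we set $\partial f=f'$ if $\alpha>1$ and $\partial f=0$ if $\alpha=1$. The positive constants $c,C$ may change from line to line. They depend only on $T$, $\sigma$ and the constants in the assumptions in force.

### 2.2. Bayes classification rule.

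Let $\mathbb P_b$ be the law of the path with drift $b\in\mathcal L$. These laws are equivalent, because the equations do not explode, and
$$\Phi_b:=\frac{d\mathbb P_b}{d\mathbb P_0}=e^{F_b},\qquad F_b=Z(b)-\frac12\int_0^T\frac{b^2}{\sigma^2}(X_s)ds,\qquad Z(b)=\int_0^T\frac b{\sigma^2}(X_s)dX_s .$$
The Bayes rule $g^*$ sees the whole path and maximizes $p_i\Phi_{b_i^*}$. Hence
$$R(g)-R(g^*)=\mathbb E_0\Big[\max_ip_i\Phi_{b_i^*}-p_{g(X)}\Phi_{b^*_{g(X)}}\Big].\tag{2.1}$$
Define
$$\omega(x)=\frac1{1+x^2},\qquad \|u\|_b^2=\mathbb E_b\int_0^T(\omega u^2)(X_s)ds,\qquad \|\xi\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\xi^2/t^2}\le2\}.$$

**Proposition 2.3.** *There is a probability $\mathbb Q$ equivalent to $\mathbb P_0$, with $\mathbb E_0(d\mathbb Q/d\mathbb P_0)^{1+c}\le C$, such that the densities $q_b=d\mathbb P_b/d\mathbb Q$ satisfy*
$$q_b\le C,\qquad \|q_b-q_f\|_{\psi_2(\mathbb Q)}\le C\|b-f\|_b\qquad(b,f\in\mathcal L).$$

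The measure $\mathbb Q$ is a weighted version of the normalized maximum likelihood of Shtarkov (1987). The first inequality yields
$$\bar p\le 1-R(g^*)\le C\bar p.\tag{2.2}$$
So $\bar p$ is the natural unit for the excess risk. The factor multiplying $\bar p$ in our bounds measures the fraction of the Bayes accuracy that is lost.

## 3. Classification procedure

Let $T=n\Delta$, $t_k=k\Delta$, $\overline X=(X_{t_k})_{k\le n}$ and $\Delta_kX=X_{t_{k+1}}-X_{t_k}$. The learning sample consists of $N$ independent copies $(\overline X^{(j)},Y^{(j)})$ of $(\overline X,Y)$. Its law is denoted by $\widehat{\mathbf P}$. Assumptions 2.1 and 2.2 hold throughout.

### 3.1. Discrete observations classifiers.

For $b\in\mathcal H$, set
$$\overline F_b=\sum_{k<n}\Big[\frac b{\sigma^2}\,\Delta_kX-\frac\Delta2\frac{b^2}{\sigma^2}+\frac12\,\partial\Big(\frac b{\sigma^2}\Big)\big((\Delta_kX)^2-\Delta\sigma^2\big)\Big],$$
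with all functions evaluated at $X_{t_k}$. For $\mathbf b=(b_1,\dots,b_K)$, let $\overline g_{\mathbf b}$ be a label maximizing $p_i\exp(\overline F_{b_i})$. When $\alpha=1$, these are the classifiers of Denis, Dion & Martinez (2020). When $\alpha>1$, the last term is the usual Milstein correction.

**Proposition 3.1.** *If all $b_i$ lie in a finite set $\mathcal C\subset\mathcal H$, then*
$$R(\overline g_{\mathbf b})-R(g^*)\le2\,\mathbb E_0\max_ip_i|\Phi_{b_i}-\Phi_{b_i^*}|+C\bar p\,\Delta^{\alpha/2}\sqrt{\lambda\wedge\log(e|\mathcal C|)} .$$

### 3.2. Classification procedure on a net.

Call $\mathcal C\subset\mathcal H$ an $\varepsilon$-*net* if each $b\in\mathcal H$ admits $f\in\mathcal C$ with $\|b-f\|_b\le\varepsilon$. Finite nets always exist (Section 6.4.4). Denis, Dion & Martinez use the norm $\sup_t\mathbb E[u^2(X_t)]^{1/2}$. An $\varepsilon$-net in their sense, valid whatever the true drifts, is a $\sqrt T\varepsilon$-net here.

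Given a finite $\varepsilon$-net $\mathcal C$, we use weighted least squares within each class:
$$\widehat b_i\in\operatorname*{argmin}_{f\in\mathcal C}\sum_{j:Y^{(j)}=i}\Gamma(f,\overline X^{(j)}),\qquad \Gamma(f,\overline X)=\sum_{k<n}\omega(X_{t_k})\Big(\frac\Delta2f^2(X_{t_k})-f(X_{t_k})\Delta_kX\Big).$$
The classifier is $\widehat g=\overline g_{\widehat{\mathbf b}}$.

**Proposition 3.2.** *For every label $i$ and every $f\in\mathcal C$,*
$$\widehat{\mathbf P}(\widehat b_i=f)\le\exp\Big(-Np_i\big[c\|b_i^*-f\|_{b_i^*}^2-C(\varepsilon^2+\Delta^\alpha)\big]\Big).$$

Let $H(x)$ be the maximum of $1$ and the logarithm of the smallest size of an $x$-net. Put $J(r)=\int_0^r\sqrt{\lambda\wedge H(x)}\,dx$.

**Theorem 3.3.** *Let $\varepsilon\ge\Delta^{\alpha/2}$ and let $\mathcal C$ be a smallest $\varepsilon$-net. Then*
$$\widehat{\mathbf E}[R(\widehat g)-R(g^*)]\le C\bar p\,\min\Big\{1,\ J\Big(\varepsilon+\sqrt{\frac{H(\varepsilon)+\lambda}m}\Big)\Big\}.$$
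*In particular, for all $K$ and all class probabilities, the left-hand side is at most $C(\varepsilon+\sqrt{H(\varepsilon)/N})$.*

## 4. Case of a ball of drift functions

In this section $p_i=1/K$. The minimax excess risk is
$$\mathfrak R(\mathcal H)=\inf_{\widetilde g}\ \sup_{\mathbf b^*\in\mathcal H^K}\widehat{\mathbf E}[R(\widetilde g)-R(g^*)],$$
where $\widetilde g$ ranges over all rules based on the learning sample and on $\overline X$.

### 4.1. Exact order of the minimax risk.

**Assumption 4.1** (Ball). *The functions of $\mathcal H$ vanish outside $[-A,A]$. Moreover $t\mathcal H\subset\mathcal H$ for $|t|\le1$, and $\mathcal H+\mathcal H\subset\kappa\mathcal H$ for some $\kappa\ge2$.*

Every symmetric convex set satisfies the last two conditions with $\kappa=2$. Nonconvex sets, such as $\ell^q$-balls with $0<q<1$ in any dictionary, are also allowed.

Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$, and let $G$ be the centred Gaussian process with $\mathbb E[G(u)G(v)]=\langle u,v\rangle$.

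**Proposition 4.2.** *For every finite set $\mathcal U$ of Lipschitz functions vanishing outside $[-A,A]$,*
$$c\,\mathbb E\max_{u\in\mathcal U}|G(u)|\le\mathbb E_0\max_{u\in\mathcal U}|Z(u)|\le C\,\mathbb E\max_{u\in\mathcal U}|G(u)|.$$

Write $\mathcal H(r)=\{b\in\mathcal H:\|b\|\le r\}$. Let $\mathsf M(r)$ be the largest number of points of $\mathcal H(r)$ at mutual distances at least $r/2$. Define
$$\mathsf w_K(r)=\sup_{b_1,\dots,b_K\in\mathcal H(r)}\mathbb E\max_{i\le K}|G(b_i)|,\qquad \delta=\sup\{r>0:\ mr^2\le\lambda+\log\mathsf M(r)\}.$$

**Theorem 4.3.** *Under Assumption 4.1, for all $N\ge1$, $K\ge2$ and $n\ge1$,*
$$\frac cK\,\mathsf w_K(\delta)\ \le\ \mathfrak R(\mathcal H)\ \le\ \frac CK\Big(\mathsf w_K(\delta)+\Delta^{\alpha/2}\sqrt\lambda\Big).$$
*The upper bound is achieved by $\widehat g$ when $\mathcal C$ is a maximal subset of $\mathcal H$ with mutual distances larger than $2\kappa\delta$.*

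Thus $\mathfrak R(\mathcal H)\asymp\mathsf w_K(\delta)/K$ as soon as $\Delta^{\alpha/2}\sqrt\lambda\le\mathsf w_K(\delta)$.

### 4.2. Ellipsoids.

**Corollary 4.4.** *Let $(\phi_j)$ be orthonormal and supported in $[-A,A]$, let $a_1\ge a_2\ge\dots\ge0$, and suppose that $\mathcal H=\{\sum_ja_jx_j\phi_j:\sum_jx_j^2\le1\}\subset\mathcal L$. Then Theorem 4.3 holds with*
$$\mathsf w_K(\delta)^2\asymp\sum_{j\le\lambda}(a_j^2\wedge\delta^2),\qquad \delta^2\asymp\frac\lambda m+\sup_j\Big(a_j^2\wedge\frac jm\Big).$$
*For a $d$-dimensional Euclidean ball of radius $a$,*
$$\frac{\mathsf w_K(\delta)}K\asymp\min\Big\{\sqrt{\frac{d\log K}{KN}},\ \frac aK\sqrt{d\wedge\log K}\Big\}.$$

### 4.3. Hölder drifts and the time step.

We now return to the whole line. Let $\Sigma_1=\mathcal L$. For $\beta>1$, fix $L_2>0$ and $\gamma\ge0$. Let $\Sigma_\beta$ consist of the $b\in\mathcal L$ whose $\beta$-Hölder norm on $[x,x+1]$ is at most $L_2(1+|x|)^\gamma$ for all $x$. Put
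$$\varphi(r)=r\sqrt{\lambda\wedge r^{-1/\beta}}\quad(r\le1),\qquad\varphi(r)=1\quad(r\ge1),\qquad r_0=m^{-\frac\beta{2\beta+1}}+\sqrt{\lambda/m}.$$

**Theorem 4.5.** *Let $\beta\ge1$, and let $\sigma$ satisfy Assumption 2.2 with some $\alpha\le\beta\wedge2$. For all $N\ge1$, $K\ge2$ and $n\ge1$,*
$$\frac cK\,\varphi(r_0+\Delta^{\beta/2})\le\mathfrak R(\Sigma_\beta)\le\frac CK\,\varphi(r_0+\Delta^{\alpha/2}).$$

The two sides match for every $\Delta$ when $\alpha=\beta\in[1,2]$. This includes the full Lipschitz class, with no additional assumption on $\sigma$.

## 5. Discussion

In Theorem 4.3, the local entropy fixes the radius within which the $K$ drifts can be located simultaneously. The width then measures what the Bayes rule gains from knowing the drifts inside that radius.

The two-sided formula is proved for balls with compact support and for equiprobable classes. For other Lipschitz classes and probabilities we have the upper bound of Theorem 3.3, and we do not claim that it is always sharp. The discretization term is shown to be optimal only for Hölder classes with $\beta\le2$. Like the procedure behind (1.1), ours searches a net, so the results are statistical and not computational. The proofs rely on local times and are specific to dimension one.

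## 6. Proofs

We use the following classical facts (van der Vaart & Wellner, 1996, Section 2.2; Talagrand, 2014, Chapter 2).

- For $k$ random variables, $\|\max_i|\xi_i|\|_{\psi_2}\le C\sqrt{\log(ek)}\max_i\|\xi_i\|_{\psi_2}$.
- (Dudley.) For a finite family containing $0$, $\mathbb E\max|\xi_i|\le C\int_0^{\rm diam}\sqrt{\log\mathcal N(x)}\,dx$, where $\mathcal N$ is its covering number in the $\psi_2$-norm.
- (Sudakov.) If $u_1,\dots,u_k$ are at mutual distances at least $s$, then $\mathbb E\max_iG(u_i)\ge cs\sqrt{\log k}$.
- (Majorizing measure theorem.) If $\|\xi_u-\xi_v\|_{\psi_2}\le\|u-v\|$ on a finite set, then $\|\max_{u,v}|\xi_u-\xi_v|\|_{L^2}\le C\,\mathbb E\max_uG(u)$.

For stochastic calculus we refer to Revuz & Yor (1999).

### 6.1. Technical results.

Let $\rho=1+\sup_{t\le T}|X_t|$. Let $\ell$ be the occupation density, so that $\int_0^Tf(X_s)ds=\int f\ell\,dx$, and let $\ell^*=\sup_x\ell(x)$. Gronwall's lemma and the martingale inequalities give, uniformly in $b\in\mathcal L$,
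$$\mathbb E_be^{c\rho^2}\le C,\qquad\mathbb E_b\sup_{s\le r\le t}|X_r-X_s|^q\le C_q(t-s)^{q/2}.\tag{6.1}$$
By the Itô–Tanaka formula,
$$F_b=\int_0^{X_T}\frac b{\sigma^2}\,dx-\frac12\int\Big(b'-\frac{2b\sigma'}\sigma+\frac{b^2}{\sigma^2}\Big)\ell\,dx .$$
Since $\int\ell=T$, the following hold almost surely for $b,f\in\mathcal L$ and $j\ge1$:

(F1) $|F_b|\le C\rho^2$.

(F2) $|F_b-F_f|\le Cj$ on $\{\sup|X|\le j\}$, if $|b-f|\le1$ on $[-j,j]$.

(F3) $|F_b|+|Z(b)|\le C$, if $b$ vanishes outside $[-A,A]$.

The Barlow–Yor inequality bounds the moments of the maximal local time of a continuous martingale by those of the square root of its bracket (Revuz & Yor, Chapter XI, §2). So $\ell^*$ has all moments under $\mathbb P_0$. By (F1) and (6.1), $\mathbb E_0\Phi_b^{1+c}\le C$. Hence these moments are also bounded uniformly under the laws $\mathbb P_b$.

**Lemma 6.1.** *If $M$ is a continuous local martingale with $M_0=0$, and $v>0$, then*
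$$\big\|M_T\,(1+\langle M\rangle_T/v^2)^{-3/5}\big\|_{\psi_2}\le Cv.$$

*Proof.* We use the mixture method of de la Peña, Klass & Lai (2004). Put $y=1+\langle M\rangle_T/v^2$. Integrating $\mathbb Ee^{tM_T-t^2\langle M\rangle_T/2}\le1$ against $\mathcal N(0,v^{-2})$ gives $\mathbb E[y^{-1/2}e^{M_T^2/(2v^2y)}]\le1$. Hence $M_T^2\le v^2y(2\xi^2+\log y)$ for some $\xi$ with $\mathbb Ee^{\xi^2}\le2$. Finally, $\log y\le5y^{1/5}$. □

**Lemma 6.2.** *For $b\in\mathcal L$, let $h_b(x)=\mathbb P_b(X\text{ visits }x\text{ by time }T)$ and $\mu_b(x)=\mathbb E_b[\rho^{-4}\ell(x)]$. Then $\mu_b\ge c\,h_b^{4/3}$ on $\mathbb R$. On each compact set, $h_b$ is bounded away from zero uniformly in $b$.*

*Proof.* The last claim follows from $\Phi_b\ge e^{-C\rho^2}$. For the first, take $x\ge0$ by symmetry. Write $h=h_b(x)$, and let $\tau_x$ be the hitting time of $x$.

Let $X'$ solve the equation with drift $b+1$ and the same $W$. Then $U=X'-X$ satisfies $dU=(1+a_tU)dt+a'_tU\,dW$ with $|a_t|,|a'_t|\le L$. So $U_t=\mathcal E_t\int_0^t\mathcal E_s^{-1}ds$, where $\mathcal E$ is the stochastic exponential of $\int a\,dt+\int a'dW$. The variable $S=(\tau_1\wedge T)\inf\mathcal E/\sup\mathcal E$ has uniformly bounded negative moments of every order; for $\tau_1$ this follows from (6.1). Hence $\mathbb P(S<\eta)\le h/2$ for $\eta=ch^{1/10}\le1$.

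If $x\ge1$ and $\tau_x\le T$, then $X'_{\tau_x}\ge x+S$. Thus $h_{b+1}(x+\eta)\ge h/2$. The density $d\mathbb P_{b+1}/d\mathbb P_b$ has bounded moments of every order, so Hölder's inequality gives
$$h_b(x+\eta)\ge ch^{11/10}.$$
This also holds for $x\le1$, since $h_b(2)\ge c$.

Let $\psi(y)=\int_x^{y\vee x}\exp(-\int_x^z2b/\sigma^2)\,dz$. By (6.1), $\eta(1+x)\le C$, so $c\le\psi'\le C$ on $(x,x+\eta]$. The generator annihilates $\psi$ away from $x$, and $\psi'$ jumps by $1$ at $x$. The Itô–Tanaka formula at time $\tau_{x+\eta}\wedge T$ gives
$$\mathbb E_b\ell(x)\ge c\eta\,h_b(x+\eta)\ge ch^{6/5}.$$
By Hölder's inequality, $\mathbb E_b\ell(x)\le\mu_b(x)^{10/11}(\mathbb E_b\ell^*\rho^{40})^{1/11}$. We conclude because $\frac65\cdot\frac{11}{10}<\frac43$. □

In particular,
$$c\|u\|\le\|u\|_b\le C\|u\|\qquad\text{if }u\text{ vanishes outside }[-A,A].\tag{6.2}$$

For $s\in[t_k,t_{k+1})$, write $\underline s=t_k$, $\overline s=t_{k+1}$ and $d_s=X_s-X_{\underline s}$. Put
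$$r_f(s)=f(X_s)-f(X_{\underline s})-\partial f(X_{\underline s})d_s .$$
Let $f$ be one of $b$, $b/\sigma^2$, $b^2/\sigma^2$, $\sigma^2$, $\sqrt\omega\,b$, with $b\in\mathcal H$. Then $|\partial f(X_s)|\le C\rho^C$ and $|r_f(s)|\le C\rho^C|d_s|^\alpha$. Call a process *negligible* if it is bounded by $C\rho^C(\Delta+|d_s|^\alpha)$. By (6.1), all the negligible processes $e$ below satisfy
$$\int_0^Te_s^2\,ds\le\Omega,\qquad\|\Omega\|_{L^q(\mathbb P_b)}\le C_q\Delta^\alpha\quad(b\in\mathcal L),\tag{6.3}$$
for a single variable $\Omega$. Integration by parts gives
$$\int_{t_k}^{t_{k+1}}d_s\,ds=\int_{t_k}^{t_{k+1}}(\overline s-s)\,dX_s.\tag{6.4}$$

**Lemma 6.3.** *Let $b\in\mathcal H$, $u\in\mathcal H-\mathcal H$ and $\overline V(u)=\int_0^T(\omega u^2)(X_{\underline s})ds$. Then $\overline V(u)\le C$ and*
$$\mathbb E_b\overline V(u)+\Delta^\alpha\asymp\|u\|_b^2+\Delta^\alpha.$$

*Proof.* The function $\psi=\sqrt\omega\,u$ is bounded by $C$ and is $C$-Lipschitz. This proves the lemma if $\alpha=1$ or $\Delta\ge c$.

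Otherwise, let $t,s,s'\in[t_k,t_{k+1}]$ with $s'-s\ge\Delta/2$, and put $v^2=\Delta+\Delta^2b^2(X_{t_k})$. Conditionally on $X_{t_k}$, the $L^2$-norm of $X_t-X_{t_k}$ is at most $Cv$ by Gronwall's lemma. That of $X_{s'}-X_s$ is at least $cv$. Indeed, $(s'-s)b(X_{t_k})+\int_s^{s'}\sigma\,dW$ has norm at least $cv$, and the remainder has norm at most $C\Delta v$. Expanding $\psi$ at $X_{t_k}$, we deduce
$$\|\psi(X_t)-\psi(X_{t_k})\|_{L^2}\le C\|\psi(X_{s'})-\psi(X_s)\|_{L^2}+C\Delta^{\alpha/2}.$$
Take $t=s$ and $s'=s+\Delta/2$, and integrate over $s$ in the first half of the interval. This bounds $\mathbb E_b\overline V(u)$.

Next take $s=t_k$ and $s'=t_{k+1}$. This gives $\|u\|_b^2\le C\Delta\sum_{k\le n}\mathbb E_b\psi^2(X_{t_k})+C\Delta^\alpha$. The term $k=n$ is controlled by $\mathbb E_b\psi^2(X_T)\le2\mathbb E_b\psi^2(X_{t_{n-1}})+C\Delta$. □

### 6.2. Proofs of Section 2.

#### 6.2.1. Proof of Proposition 2.3.

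Let $E_j=\{j\le\rho<j+1\}$ for $j\ge1$. For a function $h$, let $\underline h$ be its infimum over the range of the path.

*Step 1: an envelope.* There is a set $\mathcal N_j\subset\mathcal L$ of size at most $e^{Cj}$ that approximates $\mathcal L$ within $1$, uniformly on $[-j,j]$. For $f\in\mathcal N_j$, let $h_{f,j}(x)=\mathbb P_f(E_j,\ X\text{ visits }x)$. On each half-line, this is a tail function of an endpoint of the range. Hence $\mathbb P_f(E_j,\ \underline h_{f,j}\le t)\le2t$, and $\mathbb E_f[\mathbb 1_{E_j}\underline h_{f,j}^{-9/10}]\le C$.

If $f$ approximates $b$, then (F2) gives $h_b\ge e^{-Cj}h_{f,j}$, and $\Phi_b\le e^{Cj}\Phi_f$ on $E_j$. So, for each $b\in\mathcal L$,
$$\Phi_b\,\underline h_b^{-4/5}\le\Lambda_0:=\sum_j\mathbb 1_{E_j}e^{Cj}\max_{f\in\mathcal N_j}\Phi_f\,\underline h_{f,j}^{-4/5}\quad\text{a.s.}$$
For $0<\eta\le1/16$, (F1) and Hölder's inequality give
$$\mathbb E_0\Lambda_0^{1+\eta}\le\sum_je^{Cj+C\eta j^2}\max_f\mathbb E_f\big[\mathbb 1_{E_j}\underline h_{f,j}^{-17/20}\big]\le\sum_je^{Cj+C\eta j^2}\max_f\mathbb P_f(E_j)^{1/18}.$$
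By (6.1), this is finite for small $\eta$.

*Step 2: exchanging the two drifts.* Let $u=b-f$ and $v=\|u\|_b$. We may assume $v>0$, since otherwise $u=0$ by Lemma 6.2. Let $V_t=\int_0^t(\omega u^2)(X_s)ds$, which is at most $C$. Let $\tau$ be the exit time from $(-j,j)$, capped at $T$, and let $\Psi$ be the density of $\mathbb P_f$ with respect to $\mathbb P_b$ on $\mathcal F_\tau$. Then
$$\mathbb E_b(\sqrt\Psi-1)^2\le-\mathbb E_b\log\Psi=\frac12\mathbb E_b\int_0^\tau\frac{u^2}{\sigma^2}(X_s)ds\le Cj^2v^2 .$$
Since $\Psi\le2+2(\sqrt\Psi-1)^2$, we get $\mathbb E_fV_\tau\le Cj^2v^2$. On $E_j$ we have $\tau=T$, so $\mathbb E_f[\rho^{-4}V_T]\le C\sum_jj^{-2}v^2$. Therefore
$$\int\omega u^2(\mu_b+\mu_f)\,dx\le Cv^2 .$$

*Step 3: conclusion.* By Step 2 and Lemma 6.2, for both $h=h_b$ and $h=h_f$,
$$\int_0^Tu^2(X_s)ds\le\rho^2\ell^*\int_{\text{range}}\omega u^2\,dx\le C\rho^2\ell^*\,\underline h^{-4/3}v^2 .$$
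Also $|F_b-F_f|\le|Z(u)|+C\rho(\int_0^Tu^2(X_s)ds)^{1/2}$. By Lemma 6.1, there is $\xi$ with $\|\xi\|_{\psi_2(\mathbb P_0)}\le C$ such that, for both choices of $h$,
$$|F_b-F_f|\le v\,\xi\,\rho^2(1+\ell^*)\,\underline h^{-4/5}.$$
Put $\Lambda=\Lambda_0\rho^2(1+\ell^*)$. Then $\Phi_b\le\Lambda$ and
$$|\Phi_b-\Phi_f|\le(\Phi_b\vee\Phi_f)|F_b-F_f|\le v\xi\Lambda .$$
Moreover $\mathbb E_0\Lambda^{1+\eta/2}\le C$. Take $d\mathbb Q=\Lambda\,d\mathbb P_0/\mathbb E_0\Lambda$. Hölder's inequality gives $\|\xi\|_{\psi_2(\mathbb Q)}\le C\|\xi\|_{\psi_2(\mathbb P_0)}$, which ends the proof. □

### 6.3. Proofs of Section 3.

We group the labels as $I_l=\{i:2^{-l-1}\bar p<p_i\le2^{-l}\bar p\}$, $l\ge0$. Then $|I_l|\le e^{\lambda+l}$. Empty groups are ignored.

#### 6.3.1. Proof of Proposition 3.1.

Fix $b\in\mathcal H$. Put $f_1=b/\sigma^2$, $f_2=b^2/\sigma^2$ and $f_3=\partial f_2+\partial f_1\,\partial(\sigma^2)$. On each sampling interval, $(\Delta_kX)^2=2\int d_s\,dX_s+\int\sigma^2(X_s)ds$. Together with (6.4), this gives
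$$F_b-\overline F_b=\int_0^T\Big[r_{f_1}(s)-\frac{\overline s-s}2f_3(X_{\underline s})\Big]dX_s-\frac12\int_0^T\big[r_{f_2}(s)+\partial f_1(X_{\underline s})r_{\sigma^2}(s)\big]ds .$$
Both integrands are negligible. By (6.3) and Lemma 6.1,
$$|F_b-\overline F_b|\le\Delta^{\alpha/2}(1+\Omega/\Delta^\alpha)\,\xi_b,\qquad\|\xi_b\|_{\psi_2(\mathbb P_0)}\le C .$$
Let $\zeta=\sup_l(1+l)^{-1}\max_{i\in I_l}|F_{b_i}-\overline F_{b_i}|$. Group $l$ contains at most $|I_l|\wedge|\mathcal C|$ distinct drifts. The maximal inequality and Hölder's inequality yield
$$\mathbb E_{\mathbb Q}\zeta^4\le C\Delta^{2\alpha}\big(\lambda\wedge\log(e|\mathcal C|)\big)^2\sum_l(1+l)^{-2}.$$

Set $B_i^*=p_iq_{b_i^*}$, $B_i=p_iq_{b_i}$ and $\overline B_i=B_i\exp(\overline F_{b_i}-F_{b_i})$. The predicted label $\hat\imath$ maximizes $\overline B_i$. If $\zeta\le1/4$ and $i\in I_l$, then
$$|\overline B_i-B_i|\le C\bar p\,2^{-l}(1+l)e^{(1+l)/4}\zeta\le C\bar p\,\zeta .$$
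Hence
$$\max_iB_i^*-B^*_{\hat\imath}\le2\max_i|B_i^*-B_i|+C\bar p\,\zeta .$$
This also holds if $\zeta>1/4$, because $B_i^*\le C\bar p$. Integrate under $\mathbb Q$ and use (2.1). □

#### 6.3.2. Proof of Proposition 3.2.

Let $b=b_i^*$. Choose $f_0\in\mathcal C$ with $\|b-f_0\|_b\le\varepsilon$, and put $u=f-f_0$. By (6.4), under $\mathbb P_b$,
$$\Delta_kX=\int_{t_k}^{t_{k+1}}\big(b(X_{\underline s})+e_s\big)ds+\int_{t_k}^{t_{k+1}}\varsigma_s\,dW_s,$$
where
$$e_s=r_b(s)+(\overline s-s)\partial b(X_{\underline s})b(X_s),\qquad\varsigma_s=\sigma(X_s)\big(1+(\overline s-s)\partial b(X_{\underline s})\big).$$
The process $\varsigma$ is bounded. The process $e$ is negligible, and $|e_s|\le C\rho$. With $M=\int_0^T(\omega u)(X_{\underline s})\varsigma_s\,dW_s$, we have
$$\Xi:=\Gamma(f_0,\overline X)-\Gamma(f,\overline X)=M-\tfrac12\overline V(u)+\int_0^T(\omega u)(X_{\underline s})\big[(b-f_0)(X_{\underline s})+e_s\big]ds .$$
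Therefore
$$\Xi\le\Big(M-\tfrac18\overline V(u)\Big)-\tfrac18\overline V(u)+2\overline V(b-f_0)+2\int_0^Te_s^2ds .$$
For a small constant $t>0$, the Laplace transforms of these four terms at $4t$ are bounded, in order, by:

- $1$, because $\langle M\rangle\le C\overline V(u)$;
- $1-c\,\mathbb E_b\overline V(u)$, because $\overline V\le C$;
- $1+C\,\mathbb E_b\overline V(b-f_0)$, for the same reason;
- $1+C\Delta^\alpha$, by $e^x\le1+xe^x$, the Cauchy–Schwarz inequality, (6.1) and (6.3).

Convexity of the exponential, Lemma 6.3 and the triangle inequality give
$$\mathbb E_be^{t\Xi}\le1-c\|b-f\|_b^2+C(\varepsilon^2+\Delta^\alpha).$$
If $\widehat b_i=f$, the sum of $\Xi$ over the paths with label $i$ is nonnegative. This event has probability at most $(1+p_i(\mathbb E_be^{t\Xi}-1))^N$, and the claim follows. □

#### 6.3.3. Proof of Theorem 3.3.

Let $e_i=\|\widehat b_i-b_i^*\|_{b_i^*}$, $s_l=\max_{i\in I_l}e_i$ and $r=\varepsilon+\sqrt{(H(\varepsilon)+\lambda)/m}$. Summing over the net in Proposition 3.2 gives
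$$\widehat{\mathbf E}\exp(cNp_ie_i^2)\le\exp(H(\varepsilon)+CNp_i\varepsilon^2).$$
On $I_l$ we have $Np_i\asymp2^{-l}m$. Bounding the maximum of the exponentials by their sum, Jensen's inequality gives $\widehat{\mathbf E}s_l^2\le C2^l(1+l)r^2$.

Fix the sample, and consider $0$ together with the variables $q_{\widehat b_i}-q_{b_i^*}$, $i\in I_l$. By Proposition 2.3, this family has $\psi_2(\mathbb Q)$-diameter at most $Cs_l$. It is covered by $1+\min(e^{\lambda+l},e^{2H(x)})$ balls of radius $Cx$. Dudley's inequality bounds its expected absolute maximum by $C\sqrt{1+l}\,J(s_l)$. Since $J$ is concave and $J(0)=0$,
$$\widehat{\mathbf E}\,\mathbb E_0\max_ip_i|\Phi_{\widehat b_i}-\Phi_{b_i^*}|\le C\bar p\sum_l2^{-l/2}(1+l)\,J(r)\le C\bar pJ(r).$$
Also $\Delta^{\alpha/2}\sqrt{\lambda\wedge H(\varepsilon)}\le J(\varepsilon)$. Proposition 3.1 and (2.2) give the first bound. The second follows from $J(r)\le r\sqrt\lambda$ and $\lambda\sqrt{\bar p}\le C$. □

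### 6.4. Proofs of Section 4.

#### 6.4.1. Proof of Proposition 4.2.

*Upper bound.* The bracket of $Z(u)$ is at most $C\ell^*\|u\|^2$. By Lemma 6.1, the linear process $Z(u)/(1+\ell^*)$ has $\psi_2$-norm at most $C\|u\|$. Apply the majorizing measure theorem on $\mathcal U\cup\{0\}$, and then the Cauchy–Schwarz inequality.

*Lower bound.* All maxima below are over $f=u/\sigma^2$, $u\in\mathcal U$. For a Brownian motion $B$ started at $x$, put
$$S(x,t)=\mathbb E\max_f\Big|\int_0^tf(B)\,dB\Big|.$$
Let $t_*=\sigma_0^2T/2$. Under $\mathbb P_0$, $X$ is a time-changed Brownian motion with $\langle X\rangle_T\ge2t_*$. Optional stopping gives $\mathbb E_0\max|Z(u)|\ge S(0,2t_*)$.

From $0$, any $x\in[-A,A]$ is hit before time $t_*$ with probability at least $c$. Consider the integral over the following period of length $t_*$. The strong Markov property and optional stopping give $cS(x,t_*)\le2S(0,2t_*)$.

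Now start $B$ at $A$, and let $\tau$ be the hitting time of $-A-1$. Put $s_1=0$, and let $s_{k+1}$ be the first time from $s_k+t_*$ on at which $B\in[-A,A]$. Outside the blocks $[s_k,s_k+t_*]$ we have $f(B)=0$. Each block reaches $-A-1$ with conditional probability at least $c$, so $\sum_k\mathbb P(s_k<\tau)\le C$. Summing over the blocks, with optional stopping in each,
$$\mathbb E\max_f\Big|\int_0^\tau f(B)\,dB\Big|\le C\sup_{|x|\le A}S(x,t_*)\le C\,\mathbb E_0\max|Z(u)|.\tag{6.5}$$

By the first Ray–Knight theorem (Revuz & Yor, Chapter XI, §2), the local times of $B$ at time $\tau$, at the levels $x\in[-A,A]$, are distributed as $|\xi+V_{x+A}|^2$. Here $V$ is a planar Brownian motion and $\xi$ is an independent standard Gaussian vector. By the Itô–Tanaka formula, jointly in $f$,
$$\int_0^\tau f(B)\,dB\ \overset{\rm law}=\ -\int f\,dx-\frac12\int_{-A}^Af'(x)\,|\xi+V_{x+A}|^2dx .$$
The right-hand side keeps its law when $\xi$ is replaced by $-\xi$. Half the difference of the two versions is
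$$-\int_{-A}^Af'(x)\,\xi\cdot V_{x+A}\,dx=\int_{-A}^Af(x)\,d(\xi\cdot V_{x+A}).$$
This process has the law of $|\xi|G(f)$, with $G$ independent of $\xi$. So the left-hand side of (6.5) is at least $\mathbb E|\xi|\,\mathbb E\max|G(f)|$. Finally, the Sudakov–Fernique inequality on $\pm\mathcal U$ gives $\mathbb E\max|G(f)|\ge\sigma_1^{-2}\mathbb E\max|G(u)|$. □

#### 6.4.2. Proof of Theorem 4.3.

Shrinking a configuration towards $0$ shows that $\mathsf M(r)$ and $\mathsf w_K(r)/r$ are nonincreasing. In particular, $\mathsf w_K$ is subadditive. Moreover
$$\mathsf w_K(r)\le Cr\sqrt\lambda,\qquad\mathsf w_{k'}(r)\le C\sqrt{\frac{\log k'}{\log k}}\;\mathsf w_k(r)\quad(2\le k\le k').\tag{6.6}$$
For the second inequality, select $k$ of the $k'$ points, each as far as possible from those already selected. If $s$ is the resulting covering radius, the selected points are $s$-separated. Sudakov's inequality gives $s\sqrt{\log k}\le C\mathsf w_k(r)$. Replacing each point by the nearest selected point changes the expected maximum by at most $Cs\sqrt{\log k'}$.

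**Upper bound.** Let $\varepsilon=2\kappa\delta$. The set $\mathcal C$ is finite by the Arzelà–Ascoli theorem, and it is a $C\varepsilon$-net by (6.2).

For $b\in\mathcal H$, the points of $\mathcal H$ within distance $r$ of $b$ lie in $b+\kappa\mathcal H(r/\kappa)$. They are therefore covered by $\mathsf M(r/\kappa)$ balls of radius $r/2$ centred in $\mathcal H$. For $r\ge\varepsilon$, monotonicity and the definition of $\delta$ give $\log\mathsf M(r/\kappa)\le m\delta^2$. Iterating down to radius $\varepsilon/2$,
$$|\{f\in\mathcal C:\|f-b\|\le2^j\varepsilon\}|\le e^{(j+1)m\delta^2},\qquad j\ge0 .$$
Since $m\delta^2\ge\lambda\ge1$, it follows that $\sum_{f\in\mathcal C}e^{-cm\|f-b\|^2}\le e^{Cm\delta^2}$. With $r=\delta+\Delta^{\alpha/2}$, Proposition 3.2 and (6.2) then give $\widehat{\mathbf E}\exp(cm\|\widehat b_i-b_i^*\|^2)\le e^{Cmr^2}$. As $\log K\le m\delta^2$, the variable $s=\max_i\|\widehat b_i-b_i^*\|$ satisfies $\widehat{\mathbf E}s\le Cr$.

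For $b,f\in\mathcal H$, (F3) gives
$$c|\Phi_b-\Phi_f|\le|F_b-F_f|\le|Z(b-f)|+C\sqrt{\ell^*}\,\|b-f\|.\tag{6.7}$$
We have $\widehat b_i-b_i^*\in\kappa\mathcal H(s)$. By Proposition 4.2,
$$\mathbb E_0\max_i|\Phi_{\widehat b_i}-\Phi_{b_i^*}|\le C\mathsf w_K(s)\le C(1+s/r)\,\mathsf w_K(r).$$
Finally $\mathsf w_K(r)\le\mathsf w_K(\delta)+C\Delta^{\alpha/2}\sqrt\lambda$, and Proposition 3.1 concludes.

**Lower bound.**

*Step 1: linearization.* Let $\nu$ be a symmetric, finitely supported probability on $\mathcal H(r)$. Draw $\theta_1,\dots,\theta_K$ independently from $\nu$, and set $b_i^*=a\theta_i$ with $0<a\le1$. In (2.1), the path $X$ has law $\mathbb P_0$ and is independent of the $\theta_i$ and of the sample. Let $\mathbb E$ integrate over all of them, and put
$$S=\mathbb E\max_i|Z(\theta_i)|.$$
Given $X$, the $Z(\theta_i)$ are independent and symmetric. Condition on their absolute values and average over the signs of the two largest. This gives $\mathbb E\max_iZ(\theta_i)\ge S/2$. By (F3),
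$$|\Phi_{a\theta}-1-aZ(\theta)|\le Ca^2\big(|Z(\theta)|+\ell^*\|\theta\|\big).$$
Proposition 4.2 gives $\mathbb E\max_i\|\theta_i\|\le CS$. So, if $a$ is below a small constant, any rule $\hat\imath$ has average excess risk at least
$$\frac aK\Big(\frac S4-\mathbb EZ(\theta_{\hat\imath})\Big).\tag{6.8}$$

We record a lower bound on $S$. Suppose that $\mathbb P(\|\theta_1-\theta_2\|<s)\le e^{-h}$ with $h\ge1/8$. Then the first $\max(2,\lfloor K\wedge e^{h/2}\rfloor)$ draws are $s$-separated with probability at least $c$. Proposition 4.2 and Sudakov's inequality give
$$S\ge cs\sqrt{\lambda\wedge h}.\tag{6.9}$$

*Step 2: the information in the sample.* We let the rule see the continuous learning paths. Let $\nu_i$ be the posterior law of $\theta_i$, let $\bar\theta_i$ be its mean, and put $\mathcal K_i=\mathrm{KL}(\nu_i\|\nu)$. Since $Z$ is linear,
$$\mathbb EZ(\theta_{\hat\imath})=\mathbb EZ(\bar\theta_{\hat\imath})\le\mathbb E\max_i|Z(\bar\theta_i)|.\tag{6.10}$$
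For $b,f\in\mathcal H$, the ratio $\Phi_b/\Phi_f$ lies in $[c,C]$ and has mean one under $\mathbb P_f$. A Taylor expansion and (6.7) give, for $t>0$,
$$\mathbb E_b(\Phi_b/\Phi_f)^t=\mathbb E_f(\Phi_b/\Phi_f)^{t+1}\le1+C_t\|b-f\|^2 .$$
Let $\Pi_i(\theta)=\prod_{j:Y^{(j)}=i}\Phi_{a\theta}(X^{(j)})$, so that $d\nu_i/d\nu=\Pi_i/\int\Pi_i\,d\nu$. Two applications of Jensen's inequality give
$$\mathbb Ee^{t\mathcal K_i}\le\mathbb E\Big(\frac{d\nu_i}{d\nu}(\theta_i)\Big)^t\le\int\mathbb E\Big(\frac{\Pi_i(\theta_i)}{\Pi_i(\theta)}\Big)^t\nu(d\theta)\le\Big(1+\frac{4C_ta^2r^2}K\Big)^N .$$
Hence $\mathbb E\max_i\mathcal K_i\le(\lambda+4C_ta^2mr^2)/t$.

From now on, $r=\delta/2$ and $\lambda'=\lambda\vee\log\mathsf M(r)$, so that $mr^2\le2\lambda'$. Given $\eta\in(0,1/4]$, take $t=2/\eta^2$ and then $a$ small. We obtain
$$\mathbb E\max_i\mathcal K_i\le\eta^2\lambda'.\tag{6.11}$$

*Step 3: the case $\lambda'=\lambda$.* We hide a few nonzero drifts among many zero drifts. Let $k=\lceil\sqrt K\rceil$. By (6.6) and Proposition 4.2, there are $f_1,\dots,f_k\in\mathcal H(r)$ such that $Z^*=\max_j|Z(f_j)|$ satisfies $\mathbb E_0Z^*\ge c\,\mathsf w_K(r)$.

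Put $\pi=e^{-\lambda/2}$. Let $\nu$ give mass $1-\pi$ to $0$ and mass $\pi/(2k)$ to each $\pm f_j$. As $K\pi/k\ge c$, each index $j$ is drawn by some class with probability at least $c$. Conditioning on $X$, we get $S\ge c\,\mathbb E_0Z^*$.

Fix $X$ with $Z^*>0$. Under $\nu$, the variable $U=Z(\theta)/Z^*$ is symmetric, bounded by $1$, and nonzero with probability at most $\pi$. For $s=\eta\lambda$,
$$\log\int e^{\pm sU}d\nu\le\pi s^2e^s/2\le\eta s,$$
because $\lambda e^{-\lambda/4}\le2$. The variational formula for relative entropy gives
$$|Z(\bar\theta_i)|\le Z^*\Big(\eta+\frac{\mathcal K_i}{\eta\lambda}\Big).$$
By (6.11) and independence, (6.10) is at most $2\eta\,\mathbb E_0Z^*$. For a small constant $\eta$, (6.8) is at least $c\,\mathsf w_K(r)/K$.

*Step 4: the case $\lambda'=\log\mathsf M(r)$.* Let $\mathcal P\subset\mathcal H(r)$ be an $r/2$-separated set of size $e^{\lambda'}$. We tilt it to obtain a prior that is sub-Gaussian in every direction. The logarithmic Laplace transform is used in a related way in convex geometry (Klartag, 2006).

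Put $v=4r^2/\lambda'$. Let $z$ maximize, over the span of $\mathcal P$,
$$y\mapsto\log\sum_{f\in\mathcal P}e^{\langle y,f\rangle}-\frac v2\|y\|^2 .$$
Let $\nu_0(f)$ be proportional to $e^{\langle z,f\rangle}$. Its mean is $vz$, so $\|z\|\le r/v$. Hence all its atoms have mass at most $e^{2r^2/v-\lambda'}=e^{-\lambda'/2}$. Maximality of $z$ also gives
$$\log\int e^{\langle y,f\rangle}d\nu_0(f)\le v\langle z,y\rangle+\frac v2\|y\|^2\quad\text{for all }y.$$

Let $\nu$ be the law of $(f_1-f_2)/\kappa$, where $f_1,f_2$ are independent with law $\nu_0$. It is symmetric and supported in $\mathcal H(r)$. An open ball of radius $r/4$ contains at most one point of $\mathcal P$. So (6.9) applies with $s=r/(4\kappa)$ and $h=\lambda'/2$, and $S\ge cr\sqrt\lambda$.

The logarithmic Laplace transform of $\nu$ is at most $v\|y\|^2$. The variational formula gives $\|\bar\theta_i\|^2\le4v\mathcal K_i$. By Proposition 4.2 and (6.11), (6.10) is at most
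$$C\sqrt\lambda\,\mathbb E\max_i\|\bar\theta_i\|\le C\eta r\sqrt\lambda .$$
For a small constant $\eta$, (6.8) is at least $cr\sqrt\lambda/K\ge c\,\mathsf w_K(r)/K$.

In both cases we conclude with $\mathsf w_K(r)\ge\mathsf w_K(\delta)/2$. □

#### 6.4.3. Proof of Corollary 4.4.

The set $\mathcal H(r)$ lies between the ellipsoid with semi-axes $a_j\wedge r$ and its dilate by $\sqrt2$. Let $k=\lfloor\lambda\rfloor$ and $s^2=\sum_{j\le k}a_j^2\wedge r^2$. The first $k$ coordinates contribute at most $Cs$ to $\mathsf w_K(r)$. The others contribute at most $C(a_k\wedge r)\sqrt\lambda\le Cs$. Conversely, the image of a $1/2$-net of the unit ball of $\mathbb R^k$ shows that $\mathsf w_{5^k}(r)\ge cs$. Then (6.6) gives $\mathsf w_K(r)\ge cs$.

Let $\varrho^2=\sup_j(a_j^2\wedge j/m)$. If $0<r^2=\frac12(a_j^2\wedge j/m)$, then $\mathsf M(r)\ge2^j$, so $\delta\ge r$. Also $\delta^2\ge\lambda/m$.

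If $r>8\varrho$, the number $j$ of semi-axes larger than $r/8$ is at most $m\varrho^2$. On these $j$ coordinates, an $r/2$-separated set remains $r/4$-separated, so $\mathsf M(r)\le9^j$. Hence $\delta^2\le C(\lambda/m+\varrho^2)$.

The last claim follows from $(d\wedge\lambda)(d+\lambda)\asymp d\lambda$. □

#### 6.4.4. Proof of Theorem 4.5.

The function $\varphi$ is nondecreasing and $\varphi(r)/r$ is nonincreasing. In particular, $\varphi$ is subadditive.

**Upper bound.** We adapt the covering of Denis, Dion & Martinez (2020, Proposition 3.5). On $[j,j+1]$, the class $\Sigma_\beta$ is covered in uniform norm, within $xe^{|j|}$, by at most
$$\exp\Big(C\big((1+|j|)^\gamma e^{-|j|}/x\big)^{1/\beta}\Big)$$
functions (van der Vaart & Wellner, Theorem 2.7.1; take $\gamma=1$ if $\beta=1$). One function suffices for large $|j|$. We obtain at most $\exp(Cx^{-1/\beta})$ cells. Two functions in the same cell differ at $y$ by at most $Cxe^{|y|}$. By (6.1), $H(x)\le C(1\vee x^{-1/\beta})$ for $\Sigma_\beta$ and for each of its subsets.

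The class $\Sigma_\beta$ satisfies Assumption 2.2, and $J(r)\le C\varphi(r)$ for $r\le1$. Apply Theorem 3.3 with $\varepsilon=m^{-\beta/(2\beta+1)}+\Delta^{\alpha/2}$.

**Lower bound: the sample.** Fix a smooth nonzero $\phi:\mathbb R\to[0,1]$ supported in $(0,1)$. For an integer $D\ge1$, let $\phi_j=\phi(D\cdot-j)$, $0\le j<D$. For a small constant $c_0$, the cube
$$\mathcal H_D=\Big\{c_0D^{-\beta}\sum_jx_j\phi_j:\ |x_j|\le1\Big\}$$
lies in $\Sigma_\beta$ and satisfies Assumption 4.1. Its vertices have norm $r=c_1D^{-\beta}$, with $c_1^2\le1/8$.

By Hoeffding's inequality, a uniformly drawn vertex lies at distance less than $r$ from a given vertex with probability at most $e^{-D/8}$. So there are at least $e^{D/8}$ vertices that are $r$-separated. For this cube, therefore, $\log\mathsf M(r)\ge D/8$ and $\mathsf w_K(r)\ge cr\sqrt{\lambda\wedge D}$.

Take $s=1\wedge\max(m^{-\beta/(2\beta+1)},\sqrt{\lambda/m})$ and $D=\lceil s^{-1/\beta}\rceil$. Then $ms^2\le D\vee\lambda$, so $\delta\ge r$. Theorem 4.3 gives $\mathfrak R(\Sigma_\beta)\ge c\varphi(r_0)/K$.

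**Lower bound: the time step.** Let $D$ be arbitrary again, and let $\nu$ be uniform on the vertices of $\mathcal H_D$. By (6.9), $S\ge cD^{-\beta}\sqrt{\lambda\wedge D}$.

Put $\overline Z_j=\mathbb E_0[Z(\phi_j)\mid\overline X]$. The rule sees the new path only through $\overline X$, so $Z(\phi_j)$ may be replaced by $\overline Z_j$ in $\mathbb EZ(\theta_{\hat\imath})$. Hoeffding's inequality for the random signs and the Cauchy–Schwarz inequality give
$$\mathbb EZ(\theta_{\hat\imath})\le CD^{-\beta}\sqrt{\lambda\wedge D}\,\Big(\sum_j\mathbb E_0\overline Z_j^2\Big)^{1/2}.$$
We claim that
$$\sum_j\mathbb E_0\overline Z_j^2\le C(D\sqrt\Delta)^{-1/3}.\tag{6.12}$$
Given this, choose $D=\lceil C_2/\sqrt\Delta\rceil$ with $C_2$ a large constant. Then (6.8) yields $\mathfrak R(\Sigma_\beta)\ge c\varphi(\Delta^{\beta/2})/K$. Subadditivity of $\varphi$ ends the proof of the theorem.

To prove (6.12), let $Z_{jk}=\int_{t_k}^{t_{k+1}}(\phi_j/\sigma^2)(X_s)dX_s$. By the Markov property,
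$$\overline Z_{jk}:=\mathbb E_0[Z_{jk}\mid\overline X]=\mathbb E_0[Z_{jk}\mid X_{t_k},X_{t_{k+1}}].$$
These variables are martingale differences in $k$. By Hölder's inequality,
$$\sum_j\mathbb E_0\overline Z_j^2=\sum_{j,k}\mathbb E_0\overline Z_{jk}^2\le\Big(\sum_{j,k}\mathbb E_0|\overline Z_{jk}|\Big)^{2/3}\Big(\sum_{j,k}\mathbb E_0Z_{jk}^4\Big)^{1/3}.$$

*Fourth moments.* Let $V_{jk}=\int_{t_k}^{t_{k+1}}\phi_j^2(X_s)ds$. By Tanaka's formula, the expected occupation density over a period of length $\Delta$ is at most $C\sqrt\Delta$, from any starting point. The Markov property gives $\mathbb E_0V_{jk}^2\le C(\sqrt\Delta/D)\,\mathbb E_0V_{jk}$. Since $\sum_{j,k}V_{jk}\le T$, the Burkholder–Davis–Gundy inequality bounds the sum of fourth moments by $C\sqrt\Delta/D$.

*First moments.* The difference of two independent driftless paths is a martingale with bracket at least $2\sigma_0^2t$. If they start at $x$ and $y$, they fail to meet by time $t$ with probability at most $C|x-y|/\sqrt t$. Hence the semigroup at time $t$ maps functions bounded by $1$ to $C/\sqrt t$-Lipschitz functions.

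Consider the continuous martingale $U_s=\mathbb E_0[\operatorname{sign}\overline Z_{jk}\mid\mathcal F_s]$. For $t_k\le s<s'<t_{k+1}$, this Lipschitz bound gives
$$\operatorname{Var}(U_{s'}\mid\mathcal F_s)\le C\,\frac{s'-s}{t_{k+1}-s'} .$$
Refining partitions, we get $d\langle U\rangle_s\le C\,ds/(t_{k+1}-s)$. By the Kunita–Watanabe inequality,
$$\mathbb E_0|\overline Z_{jk}|=\mathbb E_0[Z_{jk}U_{t_{k+1}}]\le C\,\mathbb E_0\int_{t_k}^{t_{k+1}}\frac{\phi_j(X_s)}{\sqrt{t_{k+1}-s}}\,ds .$$
As $\sum_j\phi_j\le1$, the sum of first moments is at most $C/\sqrt\Delta$. The two bounds give (6.12). □
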